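\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OPT}{\mathit{OPT}}

\title{Profit-Driven Team Grouping by a Counting Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the \textsc{TeamGrouping} problem, in which $m$ individuals are to be arranged into disjoint, socially compatible teams that earn as much task profit as possible. Suppose that a cheapest team for a task can be approximated in polynomial time within a known factor $1/\mu$, and let $\Delta$ be the largest size of a minimal team. Under this assumption, Tang, Yuan, Li and Wang obtained the ratio $\max\{\mu/\Delta,\mu/(2\sqrt m)\}$ by solving an exponentially large linear program and rounding it in two ways. We show that one greedy rule achieves the stronger ratio $\max\{\mu/\Delta,\mu/\sqrt m\}$. The rule ranks teams by profit per member, counting at most $\sqrt m$ members. Its analysis uses only the fact that the teams of an optimal solution are disjoint. We also give a separate short proof of the original ratio for the original algorithm.
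\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we give a short proof of the main approximation guarantee for team grouping in social networks. The problem was posed by \citet{tang}, with online labor markets in mind. A platform has $m$ individuals with various skills and a list of paying tasks. A team can take a task if its members jointly have the required skills and are compatible in a social network. Nobody may serve on two teams, and the platform wants to earn as much as it can.

There may be exponentially many teams, so they cannot be listed. They are reached through an algorithm that, given a cost for each individual, finds a team for a given task whose cost is within a factor $1/\mu$ of the minimum. Let $\Delta$ be the largest size of a minimal team. The main theorem of \citet[Theorem~3]{tang} states that their algorithm \textsf{Approx-TG} has ratio
\begin{equation}\label{eq:old}
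\max\{\mu/\Delta,\ \mu/(2\sqrt m)\}.
\end{equation}
Their proof solves a linear program (LP) by the ellipsoid method with approximate separation. It then analyzes a rounding procedure and builds one candidate solution for each term of \eqref{eq:old}.

A toy example suggests a more direct route. Take nine mutually compatible individuals, each with one skill that nobody else has, and a large task that needs all nine skills. First let the large task pay \$2, and let each skill also have its own \$1 task. Ranking teams by profit earns \$2, while \$9 is possible. Now let the large task pay \$8, and keep only one of the \$1 tasks. Ranking by profit per member earns \$1, while \$8 is possible. Both mistakes disappear if we rank by profit per member but never count more than $\sqrt9=3$ members. This cap is all that the general case needs.

\medskip\noindent\textbf{Contributions:} All our results assume a polynomial-time $1/\mu$-approximation algorithm for the cheapest team, with $\mu$ known. They hold for any notion of social compatibility that admits one.
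\begin{itemize}
\item We prove that the capped greedy rule has ratio $\max\{\mu/\Delta,\mu/\sqrt m\}$ (Theorem~\ref{thm:main}). This implies \eqref{eq:old} and removes the factor $2$. The proof uses no LP and no outside result, and one count gives both terms.
\item Theorem~\ref{thm:main} changes the algorithm. To cover the original statement as well, we give an independent short proof that \textsf{Approx-TG} itself has ratio \eqref{eq:old} (Theorem~\ref{thm:lp}).
\item We show that the greedy proof accommodates task capacities. We also show that a classical ranking rule, at the cost of one use of the Cauchy--Schwarz inequality, improves $\mu$ to $\sqrt\mu$ in Theorem~\ref{thm:main}.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} states the problem. Section~\ref{sec:greedy} contains the whole proof of the main result. Section~\ref{sec:lp} treats \textsf{Approx-TG}, Section~\ref{sec:ext} gives the two extensions, and Section~\ref{sec:conclusion} concludes. Table~\ref{tab:symbols} collects the notation.

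\begin{table}[ht]\centering
\caption{Symbol table.}\label{tab:symbols}
\begin{tabular}{|c|l|}
\hline
\textbf{Notation} & \textbf{Meaning}\\ \hline\hline
$n,m,k$ & Numbers of skills, individuals and tasks\\ \hline
$\C$, $\lambda(C)$ & Set of minimal teams; profit of team $C$\\ \hline
$\Delta$, $D$ & Largest size of a minimal team; $D=\min\{\Delta,\sqrt m\}$\\ \hline
$\A$, $1/\mu$ & Algorithm for the cheapest team; its approximation factor\\ \hline
$\sigma(C)$ & Capped size $\min\{|C|,\sqrt m\}$\\ \hline
$\OPT(U)$ & Best profit obtainable from the individuals in $U$\\ \hline
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

The closest work is that of \citet{tang}, whose model we adopt. We know of no other proof of their theorem. The problem of forming a single compatible team goes back to \citet{lappas}, and we use algorithms for it only as a black box. The LP step of \textsf{Approx-TG} follows the method that \citet{jain} used for fractional Steiner tree packing, and so does our Lemma~\ref{lem:lp}.

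A second line of work concerns weighted set packing, which is our problem with all teams listed in the input. There, ranking by weight loses a factor of at most $\Delta$ \citep{hochbaum}. \citet{halldorsson} obtained the factor $2\sqrt m$ by treating sets of size above $\sqrt m$ separately. \citet{lehmann} obtained $\sqrt m$ by ranking by weight over the square root of size and applying the Cauchy--Schwarz inequality; see \citet{blumrosen} for a textbook account. Greedy packing has also been studied for implicitly given families such as paths \citep{kolliopoulos}, and has been analyzed through LP duality \citep{krysta}. Recently, \citet{hu} reached the factor $(1/4+\varepsilon)\Delta+O_\varepsilon(1)$, but their algorithm needs the explicit list.

Two of our ingredients come from this literature: the threshold $\sqrt m$, and the idea of charging a selected set for the optimal sets that it blocks. We add the observation that an approximate cheapest-team algorithm can drive the greedy choice directly. We also put the threshold inside the ranking rule, so that a single run gives both terms of the ratio by counting alone.

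\section{Problem Formulation}\label{sec:model}

\paragraph{Individuals. Skills. Tasks.} There are $n$ skills, a set $\V$ of $m$ individuals, and $k$ tasks. Every individual has some of the skills. Every task $t$ requires a nonempty set of skills and pays a positive rational profit $\lambda_t$ each time it is performed. Tasks may be repeated without limit.

\paragraph{Teams.} Some subsets of $\V$ are socially compatible, for example those that are connected in a given network. We assume nothing about which ones. A compatible subset is \emph{qualified} for $t$ if its members jointly have the skills that $t$ requires. It is \emph{minimal} if no proper subset is qualified for $t$. Following \citet{tang}, we work only with minimal qualified sets, and we call them \emph{teams}. A team $C$ is labeled with its task $t$, and $\lambda(C)=\lambda_t$. We discard tasks that have no team. Let $\C$ be the set of all teams, assumed nonempty, and put
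\[
\Delta=\max_{C\in\C}|C|,\qquad D=\min\{\Delta,\sqrt m\}.
\]

\paragraph{Problem Formulation.} A \emph{grouping} is a collection of pairwise disjoint teams. \textsc{TeamGrouping} asks for a grouping of maximum profit:
\[
\textbf{P.1:}\quad \text{maximize }\sum_{C\in\C}\lambda(C)x_C
\quad\text{subject to}\quad \sum_{C\ni u}x_C\le1\ \ (u\in\V),\qquad x_C\in\{0,1\}\ \ (C\in\C).
\]
For $U\subseteq\V$, let $\OPT(U)$ be the largest profit of a grouping whose teams lie in $U$, and let $\OPT=\OPT(\V)$. An algorithm has \emph{ratio} $\alpha$ if it always earns at least $\alpha\cdot\OPT$.

\begin{definition}[\textsc{MincostTeamSelection}]
Given a task $t$ and nonnegative rational costs $y(u)$ for $u\in\V$, find a team $C$ for $t$ that minimizes $y(C)=\sum_{u\in C}y(u)$.
\end{definition}

Throughout, $\A$ is a polynomial-time algorithm for this problem. It returns a team whose cost is at most $1/\mu$ times the minimum, where $\mu\in(0,1]$ is a known rational number.\footnote{As in \citet{tang}, the answers of $\A$ are minimal. This loses no generality. Given a qualified answer $C$, visit each $u$ still in $C$ once, and call $\A$ with cost $0$ on $C\setminus\{u\}$ and cost $1$ elsewhere. If the new answer costs $0$, replace $C$ by it. This happens exactly when $C\setminus\{u\}$ contains a qualified set. So after at most $m$ calls we have a minimal subset of the first answer.}

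\section{A Greedy Approximation Algorithm}\label{sec:greedy}

In this section, we obtain the ratio $\mu/D$ for \textbf{P.1}. Define the \emph{capped size} of a team by
\[
\sigma(C)=\min\{|C|,\sqrt m\},
\]
and note that $\sigma(C)\le D$ for every team $C$.

\subsection{Finding a Small Team}

Let $U$ be the set of individuals who are still free. Give cost $1$ to each member of $U$ and cost $\lfloor m/\mu\rfloor+1$ to everyone else. Let $A_t$ be the team that $\A$ returns for task $t$ under these costs.

\begin{lemma}\label{lem:oracle}
If $O\subseteq U$ is a team for $t$, then $A_t\subseteq U$ and $\sigma(A_t)\le\sigma(O)/\mu$.
\end{lemma}
\begin{proof}
The cost of $A_t$ is at most $|O|/\mu\le m/\mu$, which is less than the cost of anyone outside $U$. Hence $A_t\subseteq U$ and $|A_t|\le|O|/\mu$. Since also $\sqrt m\le\sqrt m/\mu$, the bound on $\sigma(A_t)$ follows.
\end{proof}

\subsection{Algorithm Design and Performance Analysis}

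Our algorithm, \textsf{Capped-Greedy}, starts with $U=\V$.

\medskip
\emph{Step 1:} Compute $A_t$ for every task $t$. If none of these teams lies in $U$, stop and output the teams selected so far.

\emph{Step 2:} Among the teams $A_t\subseteq U$, select a team $C$ that maximizes $\lambda(C)/\sigma(C)$. Replace $U$ by $U\setminus C$ and return to Step~1.
\medskip

The selected teams are disjoint and nonempty, so there are at most $k(m+1)$ calls to $\A$. The scores in Step~2 can be compared exactly through their squares, which are rational. We next bound the loss caused by one selection.

\begin{lemma}\label{lem:step}
If Step~2 selects $C$ from $U$, then $\OPT(U)-\OPT(U\setminus C)\le(D/\mu)\,\lambda(C)$.
\end{lemma}
\begin{proof}
Fix an optimal grouping of $U$, and let $O_1,\dots,O_r$ be those of its teams that meet $C$. Its other teams lie in $U\setminus C$, so the loss is at most $\sum_j\lambda(O_j)$. Put $\rho=\lambda(C)/\sigma(C)$. If $t$ is the task of $O_j$, then Lemma~\ref{lem:oracle} and the choice of $C$ give
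\begin{equation}\label{eq:rate}
\lambda(O_j)=\lambda(A_t)\le\rho\,\sigma(A_t)\le\rho\,\sigma(O_j)/\mu .
\end{equation}
It therefore suffices to show that
\begin{equation}\label{eq:count}
\sum_{j=1}^r\sigma(O_j)\le D\,\sigma(C).
\end{equation}
The teams $O_j$ are disjoint and all meet $C$, so $r\le|C|$. If $|C|\le\sqrt m$, the sum has at most $|C|=\sigma(C)$ terms, each at most $D$. Otherwise $\Delta\ge|C|>\sqrt m$, so $D=\sigma(C)=\sqrt m$, and the sum is at most $\sum_j|O_j|\le m=D\,\sigma(C)$.
\end{proof}

\noindent\textbf{Summing the Losses.} When the algorithm stops, $U$ contains no team by Lemma~\ref{lem:oracle}, so $\OPT(U)=0$. The losses in Lemma~\ref{lem:step} thus add up to $\OPT$. Hence $\OPT$ is at most $D/\mu$ times the profit earned, which proves our main theorem.

\begin{theorem}\label{thm:main}
Given a polynomial-time $1/\mu$-approximation algorithm for \textsc{MincostTeamSelection}, \textsf{Capped-Greedy} runs in polynomial time and has ratio $\mu/D=\max\{\mu/\Delta,\mu/\sqrt m\}$ for \textbf{P.1}.
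\end{theorem}

Suppose, for example, that every set is compatible. Then \textsc{MincostTeamSelection} is weighted set cover, which can be approximated within $H_n=1+\frac12+\dots+\frac1n$ \citep{chvatal}. Each member of a minimal team has a skill that no teammate has, so $\Delta\le n$.

\begin{corollary}
Without compatibility constraints, \textsf{Capped-Greedy} has ratio $1/(H_n\min\{n,\sqrt m\})$ for \textbf{P.1}.
\end{corollary}

\section{The LP-Based Algorithm Revisited}\label{sec:lp}

Theorem~\ref{thm:main} already gives the guarantee \eqref{eq:old}. In this section, which is independent of Section~\ref{sec:greedy}, we prove it for \textsf{Approx-TG} itself. The \emph{relaxation} of \textbf{P.1} replaces $x_C\in\{0,1\}$ by $x_C\ge0$. \textsf{Approx-TG} first computes a fractional solution by the ellipsoid method and then rounds it.

\subsection{LP Relaxation}

We use the ellipsoid method in the following standard form \citep[Chapter~6]{gls}. Suppose that a routine, given a rational point of $\mathbb R^N$, either accepts it or returns a linear inequality that it violates, of encoding length at most $\varphi$. Then, with a number of calls and other steps polynomial in $N$ and $\varphi$, the method either reaches an accepted point or stops with the returned inequalities forming an infeasible system.

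The next proof is the usual binary search. We run it over the integers, so that no precision term remains.

\begin{lemma}\label{lem:lp}
A feasible solution of the relaxation with value at least $\mu\cdot\OPT$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Scale the profits to integers. For an integer $z\ge1$, run the ellipsoid method on the following system in $(y,\theta)\in\mathbb R^{\V}\times\mathbb R$:
\[
y\ge0,\qquad y(\V)+1\le\mu z\theta,\qquad y(C)\ge\theta\lambda(C)\quad(C\in\C).
\]
The routine checks the first two conditions directly. It then checks the third only for the $k$ teams that $\A$ returns under the costs $y$, and accepts if it finds no violation.

If a point is accepted, then $\theta>0$ and every team $O$ has $y(O)\ge\mu\theta\lambda(O)$. Summing over an optimal grouping gives $\mu\theta\cdot\OPT\le y(\V)<\mu z\theta$, so $\OPT<z$.

Otherwise, let $\mathcal H$ be the set of teams whose inequalities were returned. No $y\ge0$ with $y(\V)<\mu z$ satisfies $y(C)\ge\lambda(C)$ for all $C\in\mathcal H$, since $(\theta y,\theta)$ would then satisfy all returned inequalities for large $\theta$. By LP duality, the relaxation restricted to $\mathcal H$ has value at least $\mu z$. It has polynomial size, and we solve it.

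Binary search now maintains integers $a<b$ with $\OPT<b$, together with a solution of value at least $\mu a$. It starts from $a=0$ and $b=1+m\max_t\lambda_t$. When $b=a+1$, integrality gives $\OPT\le a$.
\end{proof}

\subsection{LP Rounding}

To \emph{scan} a family of teams is to visit them in nonincreasing order of profit, keeping each one that is disjoint from those already kept. Given a fractional solution $x$ with support $\mathcal F$, \textsf{Approx-TG} outputs the best of three groupings:
\begin{itemize}
\item[(i)] the scan of $\mathcal F$;
\item[(ii)] the scan of the teams of $\mathcal F$ of size at most $\sqrt m$;
\item[(iii)] a most profitable team of $\mathcal F$ of size above $\sqrt m$, if there is one.
\end{itemize}

\begin{lemma}\label{lem:round}
For every feasible solution $x$ of the relaxation, the profit $W$ of the output satisfies $\sum_C\lambda(C)x_C\le\min\{\Delta,2\sqrt m\}\,W$.
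\end{lemma}
\begin{proof}
Say that prices $y\ge0$ \emph{cover} $C$ if $y(C)\ge\lambda(C)$. If they cover every team of $\mathcal F$, then
\[
\sum_C\lambda(C)x_C\le\sum_Cy(C)x_C\le y(\V).
\]
After a scan, price each member of a kept team at that team's profit, and everyone else at $0$. Every scanned team is covered, since it shares a member with a kept team of at least its profit. For (i), these prices total at most $\Delta W$. For (ii), they total at most $\sqrt m\,W$. The teams of $\mathcal F$ left out of (ii) have size above $\sqrt m$, and by (iii) they have profit at most $W$. Adding $W/\sqrt m$ to all $m$ prices covers them too, for a total of at most $2\sqrt m\,W$.
\end{proof}

Lemmas~\ref{lem:lp} and~\ref{lem:round} give the theorem in its original form.

\begin{theorem}[\citealp{tang}]\label{thm:lp}
Given a polynomial-time $1/\mu$-approximation algorithm for \textsc{MincostTeamSelection}, \textsf{Approx-TG} runs in polynomial time and has ratio $\max\{\mu/\Delta,\mu/(2\sqrt m)\}$ for \textbf{P.1}.
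\end{theorem}

\section{Extensions}\label{sec:ext}

We return to the greedy algorithm, with the same assumption on $\A$.

\subsection{Incorporation of Task Capacities}

Suppose that task $t$ may be performed at most $g_t$ times, where $g_t$ is a nonnegative integer. We let \textsf{Capped-Greedy} ignore every task whose capacity it has used up.

\begin{theorem}
With task capacities, this algorithm has ratio $\mu/(D+\mu)$.
\end{theorem}
\begin{proof}
Consider an optimal grouping for the current free set and the remaining capacities. When $C$ is selected, delete the teams that meet $C$. Their tasks are all still available, so \eqref{eq:rate} and \eqref{eq:count} bound their profit by $(D/\mu)\lambda(C)$. If a team with the same task as $C$ remains, delete one such team too. What is left is feasible after the selection, so the optimum falls by at most $(D/\mu+1)\lambda(C)$. Sum over the selections as before.
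\end{proof}

This implies the ratio $\max\{\mu/(\Delta+1),\mu/(2(\sqrt m+1))\}$ that \citet{tang} obtain for the same extension with a second rounding procedure.

\subsection{Incorporation of the Square-Root Rule}

The ranking rule of \citet{lehmann} fits the same proof and is less sensitive to the error of $\A$. The Cauchy--Schwarz step below is due to them, and we use it in the form given by \citet{blumrosen}.

\begin{theorem}
If Step~2 uses $\sigma(C)=\sqrt{|C|}$, the algorithm has ratio $\sqrt\mu/D$ for \textbf{P.1}.
\end{theorem}
\begin{proof}
The bound $|A_t|\le|O|/\mu$ now gives \eqref{eq:rate} with $\sqrt\mu$ in place of $\mu$. Since $r\le|C|\le\Delta$, we have $\sum_j|O_j|\le\min\{\Delta^2,m\}=D^2$. Hence
\[
\sum_j\sqrt{|O_j|}\le\Big(r\sum_j|O_j|\Big)^{1/2}\le D\sqrt{|C|},
\]
which is \eqref{eq:count}. The rest of the proof is unchanged.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

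In this paper, we showed that the approximation guarantee for \textsc{TeamGrouping} needs neither a linear program nor a comparison of candidate solutions. An approximate cheapest-team algorithm finds a small team among the free individuals, and the capped rule ensures that each selection destroys at most $D/\mu$ times the profit it earns. The argument never uses the meaning of skills or compatibility. It therefore applies to any packing of nonempty sets that fall into classes of equal profit, provided that each class has an approximate minimum-cost algorithm.

\end{document}
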